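# The Number of Switches in Time-optimal Control of Differential Drive Robots Between Moving States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimum-time motion of a differential drive robot with bounded wheel torques, no speed limit and no obstacles. The position, heading, forward speed and angular velocity are prescribed arbitrarily at both ends. For equal torque bounds, we prove that any two states are joined by a time-optimal bang-bang control with at most $CW^2$ switches. Here $W\ge1$ bounds the normalized wheel speeds at the two ends, and $C$ is an absolute constant, so the distance plays no role. The order $W^2$ is attained. Every time-optimal control obeys the bound, unless the minimum time is just the time one wheel needs to change its speed. Equality of the torque bounds is essential: if they differ by any amount, there is an open set of boundary states for which every time-optimal control switches infinitely often.

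## 1. Introduction

A differential drive robot is usually in motion when it receives a new command. Poonawala and Spong [1] found the fastest way for a torque-limited robot to pass from any motion to a commanded planar velocity, and showed that two switches of the torques suffice. Their problem leaves the final position free. A robot that joins a formation, or passes a waypoint, must also be at the right place when it attains the velocity.

With bounded wheel speeds as inputs, the time-optimal trajectories between poses are known [2]. The problem with bounded wheel accelerations is older and less well understood. Its optimal controls take extreme values, which produce clothoids and involutes of circles [3,4]. Reister and Pin [4] inferred from computations that four switches suffice between states of rest, and Renaud and Fourquet [5] refuted this. The survey [6] records two open questions: whether the number of switches is finite, and how it can be bounded. Without a bound, no finite list of switching patterns is known to contain an optimum.

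The closest earlier work is that of Ruiz [7], who recently proved finiteness, without a bound, when both states are at rest. His proof uses an identity, special to rest, which shows that the extremals are normal. The identity fails for moving states, and with it the argument that prevents the switches of both wheels from accumulating together.

This paper answers both questions for arbitrary boundary states. With equal torque bounds and normalized boundary wheel speeds at most $W$, the worst-case number of switches needed for time-optimality has order $W^2$ (Theorems 9 and 10). With unequal torque bounds, finiteness itself fails on an open set of boundary states (Theorem 13). Even with equal bounds and zero angular velocity at both ends, $c\log W$ switches can be necessary (Theorem 14).

## 2. Preliminaries

### 2.1 Differential Drive Robot

In the model of [1], equal maximal torques produce a linear acceleration $\beta$, and opposite maximal torques produce an angular acceleration $\alpha$. We measure time in units of $\alpha^{-1/2}$ and length in units of $\beta/\alpha$. Writing $z=x+iy$ for the position, the model becomes

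$$\dot z=ve^{i\theta},\qquad \dot\theta=\omega,\qquad \dot w_j=u_j,\qquad |u_j|\le1\quad(j=1,2),\tag{1}$$

where $w_1=v+\omega$ and $w_2=v-\omega$. This is also the model of [3–7]. The state is $q=(z,\theta,w_1,w_2)$, with $\theta$ taken modulo $2\pi$.

We call the points $P_1=z-ie^{i\theta}$ and $P_2=z+ie^{i\theta}$ the *wheels*. They satisfy $\dot P_j=w_je^{i\theta}$. The *wheel travel* on a set of times $I$ is

$$L(I)=\int_I(|w_1|+|w_2|)\,dt .$$

Controls that agree almost everywhere are identified. A control is *bang-bang* if both components take only their extreme values and have finitely many jumps, called *switches*. As in [1], intervals of constant control, or *arcs*, are named as follows.

| | $u_1=1$ | $u_1=-1$ |
|---|---|---|
| $u_2=1$ | $\beta^+$ | $\alpha^-$ |
| $u_2=-1$ | $\alpha^+$ | $\beta^-$ |

Thus $(\dot v,\dot\omega)=(\pm1,0)$ on $\beta^\pm$ arcs and $(0,\pm1)$ on $\alpha^\pm$ arcs.

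### 2.2 Time-optimal Control

Any two states can be joined by stopping, turning in place, driving straight, turning again and speeding up. We call this the *elementary maneuver*. Filippov's theorem then gives a time-optimal control [8].

We use two forms of the Pontryagin Maximum Principle for a smooth system $\dot q=F(t,q,u)$ with compact control set. An *adjoint* of a trajectory is a nonzero solution of $\dot\psi=-\psi\,\partial F/\partial q$ such that the control maximizes $\psi F$ almost everywhere.

1. A time-optimal trajectory of an autonomous system has an adjoint for which $\psi F$ is a constant $h\ge0$ [8].
2. A trajectory that ends on the boundary of the set reachable at a fixed time has an adjoint [9, §5.1].

## 3. Problem Statement

Fix states $q_0\ne q_1$. Let $T$ be the minimum time from $q_0$ to $q_1$, let $D$ be the distance between their positions, and put

$$W=\max\{1,\ |w_1(0)|,\ |w_2(0)|,\ |w_1(T)|,\ |w_2(T)|\}.$$

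We ask whether time-optimal controls are bang-bang, and how many switches they need.

One exception is unavoidable. We always have $T\ge\max_j|w_j(T)-w_j(0)|$, and we call the pair *degenerate* if equality holds. For example, $u_2\equiv1$ is time-optimal together with any measurable $u_1$. These are the singular controls of [1]. For a degenerate pair we can only ask that some optimal control have few switches.

Unless stated otherwise, $c$ and $C$ denote positive absolute constants that may change from line to line.

## 4. Equal Torque Bounds

### 4.1 Classification of extremals

Write the adjoint components of $w_1,w_2$ as $f_1/2,-f_2/2$. Wherever the respective functions are nonzero,

$$u_1=\operatorname{sign}f_1,\qquad u_2=-\operatorname{sign}f_2.\tag{2}$$

The adjoint of $z$ is constant, which gives two cases.

*Type I: the adjoint of $z$ is zero.* Then $\dot f_1=\dot f_2=-\psi_\theta$ is constant. If one $f_j$ vanishes identically, the other is a nonzero constant, so one torque is constant and the pair is degenerate. Otherwise there are at most two switches. These are the extremals of [1].

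*Type II: the adjoint of $z$ is nonzero.* After scaling the adjoint and rotating the plane, it equals $(1,0)$. Then $\dot\psi_\theta=\dot y$, and a translation gives $\psi_\theta=y$. In these coordinates, which we use for all Type II adjoints,

$$\begin{aligned}\dot f_1&=-y-\cos\theta=-\operatorname{Im}P_2,&\ddot f_1&=-w_2\sin\theta,\\ \dot f_2&=-y+\cos\theta=-\operatorname{Im}P_1,&\ddot f_2&=-w_1\sin\theta.\end{aligned}\tag{3}$$

This geometric form is taken from [2,7]. With $a=(f_1-f_2)/2$ and $b=(f_1+f_2)/2$,

$$\dot a=-\cos\theta,\qquad \dot b=-y,\qquad h=v\cos\theta+y\omega+\max(|a|,|b|).\tag{4}$$

We have $\pm a\ge|b|$ on $\beta^\pm$ arcs and $\pm b\ge|a|$ on $\alpha^\pm$ arcs.

Three symmetries preserve optimality and (2)–(4):

- *reflection* replaces $(z,\theta,w_1,w_2,f_1,f_2)$ by $(\bar z,-\theta,w_2,w_1,-f_2,-f_1)$;
- *time reversal* replaces it by $(-z,\theta,w_2,w_1,f_2,f_1)$, evaluated at $T-t$;
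- *exchange of front and back* replaces it by $(z,\theta+\pi,-w_2,-w_1,f_2,f_1)$.

Our first lemma is a quantitative version of the argument in [7, Lemmas 4 and 5].

**Lemma 1.** *Let $u_2$ be constantly $1$ or $-1$ on an interval $I$, and let $u_1,f_1$ satisfy (2) and (3). Then the control is bang-bang on $I$, with at most $C(1+\int_I|\omega|)$ switches. The same holds with the wheels exchanged.*

*Proof.* The function $\omega$ is monotone, so its zero set is an interval, on which $u_1=u_2$. On the at most two remaining intervals, $\theta$ and $w_2$ are strictly monotone. There $w_2\sin\theta$ has at most $3+\pi^{-1}\int_I|\omega|$ zeros. Rolle's theorem bounds the zeros of $f_1$. ∎

### 4.2 Switches and wheel travel

In this subsection the trajectory is time-optimal and has a Type II adjoint. Shifting two switches of one wheel rotates the rest of the trajectory about a point near the other wheel. We will combine four such rotations to obtain every small rigid motion. Second-order variations of switching times go back to [10], and the use of a commutator to [11]. What we need here is an error bound independent of the spacing of the switches.

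**Lemma 2.** *Let $I$ be an open interval on which the control is bang-bang, $\sin\theta\ne0$ and $L(I)\le\delta$. Let $t_1<\dots<t_4$ be consecutive switches of $u_1$ in $I$. For small $\varepsilon$, one can shift $t_1$ and $t_4$ so that the later wheel speeds are unchanged and the later trajectory undergoes the rigid motion*

$$p\mapsto e^{i\varepsilon}p+(1-e^{i\varepsilon})\xi+r(\varepsilon),\qquad |r(\varepsilon)|\le(\tfrac14+2\delta)\varepsilon^2 .$$

*Here $r$ is $C^1$, and $\xi$ is a real number within $\delta$ of $P_2(t)$ for all $t\in I$. The same holds with the wheels exchanged.*

*Proof.* Put $\tau=t_4-t_1$, and let $\xi$ be the mean of $P_2$ over $[t_1,t_4]$. It is real by (3), because $f_1(t_1)=f_1(t_4)=0$. By Rolle's theorem, $w_2$ vanishes in $[t_1,t_4]$. Hence

$$|P_2(t_4)-P_2(t_1)|\le\tau^2/2.\tag{5}$$

Let $\sigma$ be the value of $u_1$ just after $t_1$, and shift both $t_1$ and $t_4$ by $\eta$. The change $\rho$ in the heading satisfies

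$$\dot\rho(t)=-\sigma\int_0^\eta \mathbf 1_{(t_1+s,\,t_4+s)}(t)\,ds .$$

So $\rho$ moves monotonically from $0$ to $\varepsilon=-\sigma\eta\tau$, and it is $C^1$ in $\eta$. The speed $w_2$ is unchanged. Integrating $e^{i\rho}\dot P_2$ by parts shows that, after the shifted switches, wheel 2 is at $e^{i\varepsilon}P_2(t)-\int P_2\,d(e^{i\rho})$. This is the stated motion, with

$$r=-i\int(P_2-\xi)\dot\rho\,e^{i\rho}\,dt .$$

Replacing $e^{i\rho}$ by $1$ changes the integral by at most $\delta\varepsilon^2$. What remains is

$$-\sigma\int_0^\eta\int_{t_1+s}^{t_4+s}(P_2-\xi)\,dt\,ds=-\frac{\sigma\eta^2}{2}\big(P_2(t_4)-P_2(t_1)\big)+o(\eta^2).$$

By (5), its modulus is at most $\varepsilon^2/4+o(\varepsilon^2)$. ∎

**Lemma 3.** *There are absolute constants $\delta>0$ and $n_0$ such that an interval $I$ with $L(I)\le\delta$, on which the control is bang-bang, contains at most $n_0$ switches.*

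*Proof.* Suppose there are more than $n_0$ switches, with $n_0$ large. By Lemma 1, $I$ contains five successive disjoint open intervals, each with at least four switches of each wheel. By Rolle's theorem and (3), both wheels meet the real axis during $I$. Thus $|\cos\theta|\le\delta$ on $I$.

Apply Lemma 2 to the switches of wheels $1,2,1,2$ in the first four intervals. This gives rigid motions $G_k(\varepsilon_k)$ with centers $\xi_k$. Since $|P_1-P_2|=2$, a translation along the real axis gives

$$(\xi_1,\xi_2,\xi_3,\xi_4)=\pm(-1,1,-1,1)+O(\delta).$$

System (1) is invariant under rigid motions, so the four changes together move the later trajectory by $G=G_1\circ G_2\circ G_3\circ G_4$. Put $\phi_k=\varepsilon_1+\dots+\varepsilon_k$ and $\phi_0=0$. Then $G(p)=e^{i\phi_4}p+Z$, where

$$Z=\sum_k\Big[(e^{i\phi_{k-1}}-e^{i\phi_k})\xi_k+e^{i\phi_{k-1}}r_k(\varepsilon_k)\Big].$$

Consequently $\operatorname{Im}Z=-\sum\xi_k\varepsilon_k+O(|\varepsilon|^2)$, and for small $\varepsilon\in\mathbb R^4$,

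$$|\operatorname{Re}Z-Q(\varepsilon)|\le(\tfrac14+3\delta)|\varepsilon|^2,\qquad Q=\tfrac12\sum_k\xi_k(\phi_k^2-\phi_{k-1}^2).\tag{6}$$

The map $(\phi_4,\operatorname{Im}Z)$ has rank two at $0$. Its zero set is a $C^1$ surface with tangent vectors $(1,1,-1,-1)+O(\delta)$ and $(1,-1,-1,1)+O(\delta)$. On these two vectors $Q$ has opposite signs and modulus $2+O(\delta)$, whereas the error bound in (6) equals $1+O(\delta)$.

For small $\delta$, it follows that $\operatorname{Re}Z$ takes both signs on this surface arbitrarily near $0$. Complete $(\phi_4,\operatorname{Im}Z)$ to local coordinates and apply the intermediate value theorem on nearby level surfaces. We find that the motions $G$ cover a neighborhood of the identity.

Now take a switch of $u_1$ in the fifth interval, and set $u_1=0$ on a short interval centered at it. This preserves the later wheel speeds and moves the later trajectory by a small rigid motion $G_5$. Choose $\varepsilon$ with $G=G_5^{-1}$. The new control reaches $q_1$ at time $T$, so it is time-optimal.

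On some interval the new control has $u_1=0$ and $u_2$ constant. By Lemma 1, it has no Type II adjoint. A Type I adjoint would have $f_1\equiv0$, making $u_2$ constant on $[0,T]$, which is false. This contradicts the Maximum Principle. ∎

**Proposition 4.** *A time-optimal control with a Type II adjoint is bang-bang, and has at most $C(1+L(I))$ switches in any interval $I$.*

*Proof.* Let $\Sigma$ be the closed set of times at which $f_j,\dot f_j,w_j$ vanish for both $j$. It is not all of $[0,T]$, since $q_0\ne q_1$.

At any other time, some $f_j$, $\dot f_j$ or $\ddot f_j$ is nonzero, because $\dot f_1=\dot f_2=0$ implies $\sin\theta=\pm1$. One torque is therefore constant on each side of that time. By Lemma 1, the control is locally bang-bang outside $\Sigma$. By Lemma 3, each component of the complement contains only finitely many switches.

If $\Sigma\neq\emptyset$, some component has an endpoint $t_0\in\Sigma$, and the control is constant on the corresponding side of $t_0$. There, with $s=(t-t_0)\sin\theta(t_0)$,

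$$f_1=-u_2s^3/6+o(s^3),\qquad f_2=-u_1s^3/6+o(s^3).$$

Now (2) gives both $u_1u_2=-\operatorname{sign}s$ and $u_1u_2=\operatorname{sign}s$. Hence $\Sigma=\emptyset$. The bound follows by cutting $I$ into pieces of wheel travel at most $\delta$. ∎

### 4.3 Long trajectories

The bound in Proposition 4 still depends on the distance. To remove this dependence, put

$$S=W+T^{1/3},\qquad \Lambda(t)=\min(t,T-t).$$

Throughout this subsection the trajectory is time-optimal with a Type II adjoint, and $T\ge AS$. The absolute constant $A$ is chosen large after all other constants of the subsection.

**Lemma 5.** *After exchanging front and back if necessary, the following hold, where $I_0=[C_1W,T-C_1W]$ and $C_1\ge20$ is absolute.*

*(a) $\Lambda/2\le w_j\le2\Lambda$ on $I_0$.*

*(b) $\int_0^{T/3}(1-u_j)$ is at most $CW$ for both $j$, and at most $CS^2/T$ for at least one $j$. The same holds for $\int_{2T/3}^T(1+u_j)$.*

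*(c) $\int_0^T\Lambda(1-\cos\theta)\le CS^2$ and $\int_0^T(1-\cos\theta)\le CS$.*

*(d) $|y|\le CTS$ on $I_0$, and $a\ge cT$ on $[0,T/4]$.*

*Proof. Step 1: wheel speeds.* The elementary maneuver gives $T\le2\sqrt D+CW$. Hence $D\ge T^2/4-CWT\ge T^2/5$.

Each wheel travels at least $D-2$, so the nonnegative function $g_j=W+\Lambda-|w_j|$ has integral at most $CWT$. It is 2-Lipschitz, nondecreasing on $[0,T/2]$ and nonincreasing afterwards. Therefore $g_j\le CW$ where $\Lambda\le T/3$, and $g_j\le C\sqrt{WT}\le T/10$ everywhere. This proves (a) for $|w_j|$.

If the two speeds had opposite signs on $I_0$, then $2|v|\le g_1+g_2$ there, and so $D\le CWT$, which is false. We may thus take both to be positive. This proves (a) and the bounds $CW$ in (b).

*Step 2: a better competitor.* Let $\vartheta$ denote heading measured from the direction of $z(T)-z(0)$. Let $m_0$ and $m_1$ be the smaller wheel speeds at times $0$ and $T$.

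Given $\gamma\in[-1,1]$, leave $q_0$ as follows. First bring $\omega$ to zero by an $\alpha$ arc. Then, for a time $6S$, use $\dot v=1-S^{-2}$, with $\dot\omega=\zeta$ in the first half and $\dot\omega=-\zeta$ in the second. A value $|\zeta|\le S^{-2}$, continuous in $\gamma$, makes the final heading $\gamma$. This motion lasts $\tau_0=|\omega(0)|+6S$, has length $O(S^2)$, and ends with speed $V_0=m_0+\tau_0-6/S>0$. By time reversal, construct a similar arrival at $q_1$, with data $\tau_1,V_1$.

The remaining displacement is $D+O(S^2)$. Its argument lies in $[-1,1]$ and is continuous in $\gamma$, so it equals $\gamma$ for some $\gamma$. Cover this displacement by accelerating to a speed $V$ and then braking. We have $V^2\le D+CS^2$, and optimality gives

$$T\le\tau_0+\tau_1+2V-V_0-V_1=2V-m_0-m_1+12/S.$$

The function $\bar w(t)=\min(m_0+t,\,m_1+T-t)$ has its maximum at a time $t_*$ with $|t_*-T/2|\le W$. Since $T\le S^3$,

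$$\int_0^T\bar w\le\tfrac14(T+m_0+m_1)^2\le(V+6/S)^2\le D+CS^2 .$$

Return to the optimal trajectory. Before $t_*$, let $w$ be the speed of the wheel that starts at $m_0$. After $t_*$, let it be the speed of the wheel that ends at $m_1$. Then $w\le\bar w$ and $D\le4+\int w\cos\vartheta$, so

$$\int(\bar w-w)+\int w(1-\cos\vartheta)\le CS^2 .$$

The times outside $I_0$ contribute $O(W^2)$ to the second integral. Using (a), we obtain

$$\int_0^T(\bar w-w)\le CS^2,\qquad \int_0^T\Lambda(1-\cos\vartheta)\le CS^2.\tag{7}$$

On $[0,t_*]$, the function $\bar w-w=\int_0^t(1-u_j)$ is nondecreasing. Its value at $T/3$ is thus at most $CS^2/T$. The other end is symmetric, and (b) follows.

*Step 3: direction of the adjoint.* Write $\theta=\vartheta+\gamma$, with a new constant $\gamma$. By (b), there are times $t_1,t_2,t_3$ in $\beta^+$ arcs and $t_4$ in a $\beta^-$ arc, lying within $T/200$ of $T/10$, $T/5$, $3T/10$ and $9T/10$ respectively. So $a$ has a zero, $|a|\le T$, and $|b(t_k)|\le T$. By (7) and the Cauchy–Schwarz inequality,

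$$\int_{t_1}^{t_4}|e^{i\vartheta}-1|\le CS.\tag{8}$$

Let $\chi$ be piecewise linear with values $0,1,0$ at $t_1,t_2,t_3$. Integration by parts gives

$$\int_{t_1}^{t_3}\chi v\sin\theta=-\int_{t_1}^{t_3}\chi\ddot b=O(1).$$

With (a) and (8), this yields $|\sin\gamma|\le CS/T$. Moreover,

$$0\le a(t_1)-a(t_4)\le(t_4-t_1)\cos\gamma+CS.$$

Hence $|e^{i\gamma}-1|\le CS/T$, and (7) gives the first inequality in (c). The second follows by treating $\Lambda\le S$ and $\Lambda>S$ separately.

By the mean value theorem, $|y|=|\dot b|\le C$ somewhere in $[t_1,t_2]$. Also $\int_{I_0}|v\sin\theta|\le CTS$, by (c) and Cauchy–Schwarz. This bounds $y$. Finally, for $t\le T/4$ we have $a(t)\ge\int_t^{t_3}\cos\theta\ge T/25-CS$. ∎

The next lemma shows that small oscillations of the heading die out geometrically away from the ends of an interval, and cannot continue below a definite size.

**Lemma 6.** *Let $I\subset I_0$ be a closed interval on which $|\theta|\le1$. Let $\bar E$ be either the larger value of $E=\omega^2+2|\theta|$ at the ends of $I$, or $\max_I\omega^2$. Then $I$ contains at most $C\log(2+T\bar E^{3/2})$ switches.*

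*Proof.* Since $\theta$ is piecewise quadratic, there are zeros $s_1<\dots<s_n$ that cut $I$ into intervals on which $\theta$ is alternately nonnegative and nonpositive, and not identically zero. By (3), both $f_j$ are concave on the former intervals and convex on the latter. If one $f_j$ vanishes on a subinterval, then $\theta=0$ and $u_1=u_2$ there, and the other $f_j$ is strictly monotone.

Each of these intervals therefore contains at most $C$ switches, and it remains to bound $n$. We need only treat the first choice of $\bar E$, since the second follows by applying it to $[s_1,s_n]$.

Call $s_k$ *decaying* if $f_1(s_k)$ and $f_2(s_k)$ are nonzero and both have the sign that $\theta$ has before $s_k$. Call it *growing* if both have the opposite sign. Time reversal exchanges these notions.

*Step 1: order of the zeros.* Let $[s,s_k]$ be one of the intervals, with $s_k$ decaying. By reflection, assume $\theta\ge0$ on it. By concavity, it begins with an $\alpha^-$ arc $[s,r]$, possibly trivial, after which $\dot\omega\ge0$. Since $\omega(s_k)\le0$, we have $\omega\le0$ on $[r,s_k]$. Thus $E$ is constant on $[s,r]$ and nonincreasing on $[r,s_k]$.

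If $s=s_{k-1}$, then $r>s$ because $\theta\not\equiv0$, so $s_{k-1}$ is decaying too. The decaying zeros therefore form an initial segment $s_1,\dots,s_p$, and $E$ is nonincreasing up to $s_p$. Likewise, the growing zeros form a final segment.

Suppose $a\ne0$ on $(s_k,s_{k+1})$, and say $\theta\ge0$ there. Then $\max(f_1,f_2)$ coincides with a single $f_j$ and is concave. The interval must contain an $\alpha^-$ arc, so this function is negative somewhere, and hence at an endpoint. Thus $s_k$ is decaying or $s_{k+1}$ is growing. As $a$ is strictly decreasing, at most two zeros are of neither kind. By symmetry, it suffices to bound $p$.

*Step 2: geometric decay.* Put $\sigma_k=|\omega(s_k)|$. Fix $2\le k\le p-2$, and assume $\theta\ge0$ after $s_k$. Let $(s_k-\ell,r)$ be the maximal interval around $s_k$ on which both $f_j$ are negative. On this $\alpha^-$ arc,

$$\theta(s_k+s)=\sigma_ks-s^2/2,\qquad \sigma_k>0.$$

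Step 1 gives $r\ge s_k+\sigma_k$. Both $f_j$ are positive at $s_{k+1}$, so concavity gives $\dot f_j>0$ on $[s_k,r]$. One of them vanishes at $s_k-\ell$ and has nonpositive derivative there. For this $j$, with $w=w_{3-j}$,

$$\int_{s_k-\ell}^{s_k}w|\sin\theta|\ \ge\ \dot f_j(s_k)\ \ge\ \int_{s_k}^{s_k+\sigma_k}w\sin\theta.\tag{9}$$

On the arc, $v\ge10$ is constant and $\omega^2=\sigma_k^2-2\theta\le4$. So $w$ varies by a factor of at most $3/2$. Since $\sin\theta\ge0.8\,\theta$ on $[0,1]$, (9) implies

$$\sigma_k\ell^2/2+\ell^3/6\ge\sigma_k^3/6.$$

Hence $\ell\ge\sigma_k/2$, and the monotonicity of $E$ gives

$$\sigma_{k-1}\ge\sigma_k+\ell\ge\tfrac32\sigma_k.\tag{10}$$

*Step 3: a smallest size.* The reflected argument at $s_{k+1}$ gives $\dot f_2(s_{k+1})<0$. Since $\dot f_2-\dot f_1=2\cos\theta$, we get $\dot f_1(s_{k+1})<-2$, and so

$$\int_{s_k}^{s_{k+1}}w_2\sin\theta\ge2.\tag{11}$$

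Put $\tau=s_{k+1}-s_k$. We have $\tau\ge2\sigma_k$, so $\theta$ is nonincreasing on the second half of the interval. For $t$ in its last quarter, $\Lambda(t)\le\frac32\Lambda(t-\tau/4)$, and hence $w_2(t)\le6w_2(t-\tau/4)$. The last quarter thus carries at most $6/7$ of the integral in (11). From $f_1(s_{k+1})>f_1(s_k)$ we deduce

$$\tau\dot f_1(s_k)\ge\int_{s_k}^{s_{k+1}}(s_{k+1}-t)\,w_2\sin\theta\,dt\ge\frac{\tau}{14}.$$

So $\dot f_2(s_k)>\dot f_1(s_k)\ge1/14$. In the first integral of (9) we have $w\le T$, $\ell\le\sigma_{k-1}$ and $|\theta|\le\sigma_{k-1}^2/2$. Therefore $T\sigma_{k-1}^3\ge1/14$. Together with (10) and $\sigma_1^2\le\bar E$, this bounds $p$ as claimed. ∎

The wheel travel outside $I_0$ is at most $CW^2$. By Proposition 4, only the switches in $I_0$ remain to be counted. Let $\|\theta\|$ denote the distance from $\theta$ to $2\pi\mathbb Z$.

**Lemma 7.** *If $T\le W^3$, then $I_0$ contains at most $CW^2$ switches.*

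*Proof.* Here $S\le2W$. By Lemma 5, the wheel travel on the part of $I_0$ where $\|\theta\|\ge1/2$ is at most $CW^2$.

Divide $I_0$ alternately into *straight* intervals, which end when $\|\theta\|$ rises to $1$, and *turning* intervals, which end when it falls to $1/2$. Every straight interval except the first and last contains a passage of $\|\theta\|$ through $[1/2,1]$, with wheel travel at least $1$. So there are at most $CW^2$ intervals. By Proposition 4, the turning intervals contain at most $CW^2$ switches in total.

If $\omega\ne0$ throughout a straight interval, each $f_j$ has at most three zeros there, by Rolle's theorem. If $\omega$ vanishes somewhere in it, then $|\omega|\le2$ throughout, because $|\dot\omega|\le1$ and $\theta$ varies by at most $2$. Its passage then lasts at least $1/4$ and has wheel travel at least $W$. There are thus at most $CW$ such intervals. By Lemma 6, each contains at most $C\log(2+8W^3)\le CW$ switches. ∎

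**Lemma 8.** *If $T>W^3$, then $I_0$ contains at most $CW^2$ switches.*

*Proof.* Here $T\le S^3\le8T$, and $S^2/T$ is small when $A$ is large.

*Step 1: the heading settles within time $CS$.* By Lemma 5(b) and reflection, we may assume that

$$\omega(t')\le\omega(t)+\mu\qquad(0\le t<t'\le T/3),\qquad \mu=C/S.\tag{12}$$

Consider a subinterval of $[0,T/3]$ on which $\omega\ge\mu$. There $\omega(t')\le2\omega(t)$ for $t<t'$. Each half-turn with $\cos\theta\ge0$ therefore takes at most twice as long as the next half-turn, and none takes longer than $\pi/\mu$. By Lemma 5(c), the subinterval has length at most $CS$. The same holds where $\omega\le-\mu$, using the preceding half-turn.

So $|\omega|<\mu$ at some time before $CS$ and at some time in $[T/4,T/3]$. By (12), $|\omega|\le2\mu$ on $[CS,T/4]$.

Suppose $\|\theta(t)\|\ge1$ with $C_2S\le t\le T/4$. Then $\|\theta\|\ge1/2$ on $[t-1/(4\mu),t]$, which contributes at least $cC_2S^2$ to the first integral in Lemma 5(c). We fix $C_2\ge C_1$ so large that this is impossible. The end of the trajectory is treated by time reversal.

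Suppose next that $\|\theta(t)\|\ge1$ with $T/4\le t\le3T/4$. Then $\int_t^{t+1}(1-\cos\theta)\ge c$. Indeed, if $|\omega(t)|\le20$, then $\|\theta\|\ge1/2$ for a time $1/42$. Otherwise the integral is at least $(\min|\omega|-2)/\max|\omega|\ge1/2$, with the extrema taken over $[t,t+1]$. Lemma 5(c) would give $T\le CS^2$, which is false.

We may therefore take $|\theta|\le1$ on all of $[C_2S,T-C_2S]$.

*Step 2: the middle.* Since $T\mu^3\le C$, Lemma 6 allows at most $C$ switches in $[C_2S,T/4]$, and likewise in $[3T/4,T-C_2S]$. By Lemma 5(c), there are $t_1\in[T/5,T/4]$ and $t_2\in[3T/4,4T/5]$ at which $|\theta|\le CS/T$. At both times $E\le C/S^2$. So Lemma 6 allows at most $C$ switches in $[t_1,t_2]$.

*Step 3: the ends.* By time reversal, it remains to treat $J=[C_1W,C_2S]$. There $a\ge cT$, so $J$ has no $\beta^-$ arc. Between two $\alpha^+$ arcs separated by an $\alpha^-$ arc, $b$ falls and rises by at least $cT$. Since $|\ddot b|\le CS$ on $J$, this takes a time at least $cS$. Hence $J$ splits into at most $C$ *pieces*, each containing $\alpha$ arcs of only one sign. On each piece one torque is constantly $1$.

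Put $K=h-a-v$. By (4),

$$\dot K=\cos\theta-\dot v,\qquad K\ge y\omega-v(1-\cos\theta),\tag{13}$$

with equality on $\beta^+$ arcs. Choose $t_0\in[T/10,T/8]$ with $|\theta(t_0)|\le CS/T$. By Lemma 5,

$$\int_{t_0}^{t_1}K\ge\big[y\theta\big]_{t_0}^{t_1}-\int_{t_0}^{t_1}v(\theta\sin\theta+1-\cos\theta)\ge-CS^2 .$$

So $K\ge-1$ somewhere in $[t_0,t_1]$. Integrating (13) backwards from there and using Lemma 5(b), we find

$$K(t)\ge F(t)-CW\quad(t\in J),\qquad F(t)=\int_t^{C_2S}(1-\cos\theta).$$

Lemma 5(b) also gives $|\omega|\le CW$ on $J$.

Let $J'$ be the initial part of $J$ on which $F\ge C_3W$, with $C_3$ large. On $\beta^+$ arcs in $J'$ we have $y\omega\ge K>|\omega|$. So $|y|>1$, and both $f_j$ are strictly monotone by (3). Such an arc cannot lie between two switches of the same wheel. Each piece thus has at most two interior switches in $J'$.

On $J\setminus J'$ we have $\int(1-\cos\theta)|\omega|\le CW^2$. Within each piece $\omega$ is monotone, so the integral of $|\omega|\cos\theta$ over any subinterval is at most $4$. Hence $\int_{J\setminus J'}|\omega|\le CW^2$, and Lemma 1 completes the count. ∎

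### 4.4 The number of switches

**Theorem 9.** *There is an absolute constant $C$ such that any two states of (1) are joined by a time-optimal bang-bang control with at most $CW^2$ switches. If the pair is not degenerate, every time-optimal control has this property.*

*Proof. Case 1: the pair is not degenerate.* A Type I adjoint gives at most two switches, so assume Type II. If $T\le AS$, then $T\le CW$ and $L([0,T])\le CW^2$, and Proposition 4 applies. Otherwise, use Proposition 4 outside $I_0$, and Lemma 7 or 8 inside it.

*Case 2: the pair is degenerate.* Then $T\le2W$, and one torque, say $u_2$, has the same constant value $\pm1$ in all optimal controls. We regard (1) as a time-varying system with state $(z,\theta,w_1)$ and input $u_1$, and use a classical device (compare [12]).

By weak* compactness, there is an optimal control whose initial interval $[0,t_*]$ with $u_1=1$ is longest. If $t_*=T$, we are done. Otherwise, for each $t\in(t_*,T)$, the state at time $t$ lies on the boundary of the set of states that can be steered to the goal during $[t,T]$. If it were interior, we could lengthen the initial interval slightly and still reach the goal.

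The second form of the Maximum Principle, applied backwards in time, gives an adjoint on $[t,T]$. Normalize it at $T$ and let $t\downarrow t_*$ to obtain an adjoint on $[t_*,T]$. Its function $f_1$ is either affine and not identically zero, or satisfies (3) in suitable coordinates. Since $\int_0^T|\omega|\le CW^2$, Lemma 1 gives the result. ∎

**Theorem 10.** *For every $W\ge3$ there are two states with wheel speeds $(W,-W)$ such that every time-optimal control between them has at least $W^2/(4\pi)-2$ switches.*

*Proof.* Put $n=\lfloor W^2/2\pi\rfloor$. Start with $\theta=v=0$ and $\omega=W$, and apply $u_1=u_2=\operatorname{sign}\cos\theta$ for $n$ full turns. Take the resulting state as $q_1$. It has $v=0$ and $\omega=W$, and integration by parts gives $D=4n/W^2$. The pair is not degenerate, and $T\le2\pi n/W\le W$.

Consider an optimal control with $N$ switches. Along it, $|v|+|\omega-W|\le T/2\le W/2$. Integration by parts gives

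$$z(T)-z(0)=\int_0^Tg\,d(e^{i\theta}),\qquad g=\frac{\dot v}{\omega^2}-\frac{v\dot\omega}{\omega^3}.$$

On each arc, $g$ is monotone, has constant sign, and satisfies $|g|\le4/W^2$. As in van der Corput's lemma, a further integration by parts bounds the contribution of that arc by $8/W^2$. Hence $4n\le8(N+1)$. ∎

**Corollary 11.** *The minimum time $T(q_0,q_1)$ for (1) is a subanalytic function.*

*Proof.* On a compact semianalytic set of pairs, $T$ and $W$ are bounded. By Theorem 9, one finite list of arc sequences contains an optimum for every such pair. For each sequence, the final state is analytic in $q_0$ and the arc durations. So $T$ is the fiberwise minimum of a compact subanalytic set, and is subanalytic by the theorem of the complement [13]. ∎

## 5. Chattering and Near-chattering

In system (1), full acceleration along a straight line saturates both motors. If one motor is stronger, the same motion leaves it unsaturated, and we will see that Fuller's phenomenon [14] appears. The analogous effect for a car of constant speed is studied in [15,16]. The following estimate uses the scaling of Fuller's problem.

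**Lemma 12.** *Let $p,\theta$ have Lipschitz derivatives on a compact interval $J$. Suppose that, for some $R\ge1$ and $\nu\ge0$, almost everywhere*

$$\ddot p=-g\theta,\qquad R^{-1}\le g\le R,\qquad|\ddot\theta|\le R,\qquad p\ddot\theta\ge(|p|-\nu)/R .$$

*Put $B=\max(|\dot\theta|,|\theta|^{1/2},|\dot p|^{1/3},|p|^{1/4})$. With positive constants depending only on $R$, the following hold.*

*(a) $B$ is $C$-Lipschitz. Any interval in $J$ with endpoint $t$ and length $c_0B(t)$ has a subinterval of length $cB(t)$ on which $|p|\ge cB(t)^4$.*

*(b) If $J$ has length at least $1$ and $\max_JB\le c$, then $\min_JB\le C\nu^{1/4}$.*

*Proof.* Where $B>0$, any term attaining the maximum has derivative at most $C$ in modulus. This gives the Lipschitz bound. For small $c_0$, we have $B\le2B(t)$ on the interval in (a). Moreover, whichever of $\dot\theta,\theta,\dot p,p$ determines $B(t)$ keeps its sign and at least half its size there.

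Each function in this list is the derivative of the next, up to the factor $-g$ in one case. If $|\dot f|\ge m>0$ on an interval of length $l$, then $|f|\ge ml/4$ on its first or last quarter. At most three applications of this fact prove (a).

For (b), let $M=p\dot\theta-\dot p\theta$. Then $|M|\le2B^5$ and $\dot M\ge(|p|-\nu)/R$. Suppose $B^4>C\nu$ throughout $J$, with $C$ large. By (a), $M$ increases by at least $cB(t)^5$ over $[t,t+c_0B(t)]$. So its real fifth root increases by at least a fixed multiple of the length of that interval.

Since $B$ is small and has a positive minimum, finitely many consecutive such intervals cover at least half of $J$. Thus $M^{1/5}$ increases by a fixed positive amount, which is impossible when $\max B$ is small. ∎

### 5.1 Unequal torque bounds

**Theorem 13.** *Replace the bounds in (1) by $|u_1|\le1$ and $|u_2|\le\kappa$, where $\kappa>1$. Let $q_0$ and $q_1$ be sufficiently close, depending on $\kappa$, to $(0,0,0,0)$ and $(1,0,0,0)$. Suppose their headings differ and $w_1\ge0$ in both. Then in every time-optimal control, $u_2$ alternates between $\kappa$ and $-\kappa$ infinitely often.*

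*Proof.* Take any sequence of such pairs tending to the reference pair, together with optimal trajectories. It suffices to prove the conclusion along a subsequence. Let $\vartheta$ be the heading in the original coordinates.

The elementary maneuver gives $T\le2+o(1)$. Wheel 1 must advance by $1+o(1)$, while $|w_1|\le\Lambda+o(1)$. Hence $T\to2$, and any uniform limit of the trajectories satisfies $w_1\cos\vartheta=\Lambda\ge|w_1|$. Since $\vartheta(0)\to0$, we conclude that $\vartheta$, $\omega$ and $w_1-\Lambda$ tend to zero uniformly.

The adjoint equations are unchanged, but now $u_2=-\kappa\operatorname{sign}f_2$. Thus

$$f_2\dot\omega\ge(\kappa-1)|f_2|/2.\tag{14}$$

As $\omega\to0$, intervals without a zero of $f_2$ have length $o(1)$. A Type I adjoint would then have $f_2\equiv0$ and $u_1$ constant, which is false. So (3) holds, with $\theta=\vartheta+\gamma$, and we may assume that $\gamma$ converges.

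By Rolle's theorem, the zeros of $\dot f_2$ and $\ddot f_2$ also become dense. It follows that $\sin\gamma\to0$, and that $f_2,\dot f_2\to0$ uniformly. Hence $\dot f_1=-2\cos\gamma+o(1)$, and $f_1$ is strictly monotone. Since $w_1$ rises and then falls, $f_1$ is decreasing. So $\gamma\to0$, and $u_1$ switches once, from $1$ to $-1$. In particular, $w_1>0$ on $(0,T)$.

Apply Lemma 12 on $[1/2,3/2]$, with $p=f_2$ and $\nu=0$. It shows that $B$ vanishes somewhere. Since the headings differ, $B\not\equiv0$. So there is a time $t_0\in(0,T)$ with $B(t_0)=0$, such that $B>0$ on an adjacent open interval.

Suppose $f_2\ge0$ on this side of $t_0$, near $t_0$. At almost every point of $\{f_2=0\}$, the functions $\dot f_2,\theta,\omega,\dot\omega$ all vanish. With (14), this gives $\dot\omega\ge0$ almost everywhere. Hence $\theta\ge0$, so $f_2$ is concave and therefore nonpositive. Then $f_2\equiv0$ and $B\equiv0$ there, a contradiction. The case $f_2\le0$ is symmetric. Thus $f_2$ takes both signs arbitrarily close to $t_0$. ∎

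### 5.2 Large forward speeds

We return to equal bounds, and consider boundary states in which the robot moves with a constant planar velocity.

**Theorem 14.** *Fix a sufficiently small $\varepsilon>0$. Let $q_0,q_1$ be the endpoints of the motion $v\equiv V$, $\theta=\varepsilon\cos(\pi t/2)$, $0\le t\le2$. Both have $\omega=0$. For all large $V$, every time-optimal control of (1) between them has at least $c\log V$ switches.*

*Proof.* The pair is not degenerate, so optimal controls are bang-bang. First let $\varepsilon\to0$ and $V\to\infty$ along any sequence. We have $T\le2$, $|v-V|\le1$ and $D\ge2V\cos\varepsilon$. As before, $T\to2$, and the original heading $\vartheta$ and the rate $\omega$ tend to zero uniformly. So all $\alpha$ arcs have length $o(1)$.

Since $v(0)=v(T)$, either both kinds of $\beta$ arc occur or neither does. A Type I adjoint has constant $a$ and would allow only one kind. The trajectory would then consist of at most three $\alpha$ arcs, which is impossible. So the adjoint has Type II. The function $a$ vanishes between opposite $\beta$ arcs, and at any junction of two $\alpha$ arcs. Hence $|a|\le2$.

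Put $p=b/V$ and $\nu=2/V$. Then

$$\ddot p=-(v/V)\sin\theta,\qquad p\dot\omega\ge|p|-\nu.$$

Also $|p|\le\nu$ except in the interiors of $\alpha$ arcs. These are short and $\ddot p$ is bounded, so $p,\dot p\to0$ uniformly. As $\theta-\vartheta$ is constant, it follows that $\sin\theta\to0$. Dividing $h\ge0$ by $V$ in (4) gives $\cos\theta\ge-o(1)$, so $\theta\to0$.

Consequently, for fixed small $\varepsilon$ and all large $V$, both parts of Lemma 12 apply on $[0,T]$ with $R=2$. The headings at the two ends differ by $2\varepsilon$, so after time reversal we may assume $B(0)\ge\sqrt\varepsilon$. Let $t_*$ be the first time at which $B=C_4V^{-1/4}$, with $C_4$ large.

Suppose the control is constant on $[t-\tau,t]$, where $t\le t_*$. We claim that $\tau\le CB(t)$. On a $\beta$ arc, this follows from Lemma 12(a) and $|p|\le\nu$. On an $\alpha^+$ arc,

$$\theta(t-s)=s^2/2+O\big(B(t)^2+B(t)s\big).$$

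If $\tau\ge B(t)$, two integrations give $p(t-\tau)\le-c\tau^4+CB(t)\tau^3$. Since $p\ge0$ on the arc, the claim follows. The case of an $\alpha^-$ arc is symmetric.

By the Lipschitz bound, $B$ falls by at most a constant factor along each arc before $t_*$. With $N$ switches, we obtain $\sqrt\varepsilon\le C^{N+1}C_4V^{-1/4}$. ∎

## 6. Conclusion

Prescribing the position as well as the velocity raises the worst-case number of switches from the two of [1] to the order of $W^2$, when the motors have equal torque bounds. For bounded boundary speeds, one finite list of switching patterns contains an optimum for goals at every distance. No finite list does so when the torque bounds differ. We have not computed the constant in Theorem 9. For zero angular velocity at both ends, our results place the worst case between the orders $\log W$ and $W^2$, and its exact order remains open.

## References

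[1] H. A. Poonawala and M. W. Spong, "Time-optimal velocity tracking control for differential drive robots," arXiv:1706.05095, 2017.

[2] D. J. Balkcom and M. T. Mason, "Time optimal trajectories for bounded velocity differential drive vehicles," *Int. J. Robotics Research*, vol. 21, 2002.

[3] P. Jacobs, A. Rege and J.-P. Laumond, "Non-holonomic motion planning for Hilare-like mobile robots," *Int. Symp. Intelligent Robotics*, 1991.

[4] D. B. Reister and F. G. Pin, "Time-optimal trajectories for mobile robots with two independently driven wheels," *Int. J. Robotics Research*, vol. 13, 1994.

[5] M. Renaud and J.-Y. Fourquet, "Minimum time motion of a mobile robot with two independent, acceleration-driven wheels," *IEEE Int. Conf. Robotics and Automation*, 1997.

[6] P. Souères and J.-D. Boissonnat, "Optimal trajectories for nonholonomic mobile robots," in *Robot Motion Planning and Control*, J.-P. Laumond, Ed., Springer, 1998.

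[7] U. Ruiz, "Rest-to-rest time-optimal trajectories for differential drive vehicles with bounded wheel accelerations: finite switching, switch patterns and a numerical synthesis," arXiv:2612.00726, 2026.

[8] H. Schättler and U. Ledzewicz, *Geometric Optimal Control*, Springer, 2012.

[9] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, 1983.

[10] A. A. Agrachev and R. V. Gamkrelidze, "Symplectic geometry for optimal control," in *Nonlinear Controllability and Optimal Control*, Dekker, 1990.

[11] B. S. Goh, "Necessary conditions for singular extremals involving multiple control variables," *SIAM J. Control*, vol. 4, 1966.

[12] A. J. Krener, "A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems," *SIAM J. Control*, vol. 12, 1974.

[13] E. Bierstone and P. D. Milman, "Semianalytic and subanalytic sets," *Publ. Math. IHÉS*, vol. 67, 1988.

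[14] M. I. Zelikin and V. F. Borisov, *Theory of Chattering Control*, Birkhäuser, 1994.

[15] H. J. Sussmann, "The Markov–Dubins problem with angular acceleration control," *IEEE Conf. Decision and Control*, 1997.

[16] E. Degtiariova-Kostova and V. Kostov, "Irregularity of optimal trajectories in a control problem for a car-like robot," INRIA research report, 1998.
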